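\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The exact order of convergence of P-GADMM and DP-GADMM]{The exact order of convergence of the proximal versions of the generalized alternating direction method of multipliers for piecewise linear-quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Peng, Liu, Zhang and Yao proved that the proximal and the doubly proximal generalized alternating direction methods of multipliers (P-GADMM and DP-GADMM) converge at least linearly on solvable convex problems with piecewise linear subdifferentials. We ask whether, under the same assumptions, a sequence that does not terminate can converge faster. For the DP-GADMM it cannot: the ratio of successive errors is bounded away from zero. The same holds for the P-GADMM when the acceleration factor $\alpha$ is at most $1$ and, for each problem and penalty parameter, for all but finitely many $\alpha\in(1,2)$. At the remaining values, the possible speed is governed by the transcendence degree of the data. In degree zero, the $k$-th error is at least $e^{-Ck}$ for all large $k$. In degree one, it is at least $e^{-Ck^2}$ infinitely often, and every speed $e^{-o(k^2)}$ is reached on some problem. In degree two, every prescribed speed is reached on some problem. The examples are strongly convex $\ell_1$-regularized problems of fixed dimension, and they work for almost every starting point near the solution.

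\medskip
\noindent\textbf{Keywords.} Generalized alternating direction method of multipliers; Piecewise linear multifunction; Lower bound; Superlinear convergence; Transcendence degree.\par}

\section{Introduction}

We study the separable convex program
\begin{equation}
\min\ \{f(x)+g(y)\}\quad \text{s.t.}\quad Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y. \tag{1.1}
\end{equation}
Here $A\in\R^{\ell\times n}$, $B\in\R^{\ell\times m}$, the sets $\mathcal X$ and $\mathcal Y$ are polyhedra, and $f:\R^n\to\R$ and $g:\R^m\to\R$ are convex.

A standard solver for (1.1) is the alternating direction method of multipliers (ADMM) of [1, 2]. Eckstein and Bertsekas [3] added an acceleration factor $\alpha\in(0,2)$ to it, and Fang et al.\ [4] combined this factor with proximal terms. With a penalty parameter $\beta>0$, the resulting scheme is
\begin{equation}
\left\{
\begin{aligned}
x^{k+1}&=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f(x)-x^\top A^\top\lambda^k+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2\Big\},\\
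y^{k+1}&=\operatorname*{argmin}_{y\in\mathcal Y}\Big\{g(y)-y^\top B^\top\lambda^k+\tfrac12\|y-y^k\|_{G_2}^2\\
&\qquad\qquad\quad+\tfrac\beta2\|\alpha Ax^{k+1}+(1-\alpha)(b-By^k)+By-b\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta\big(\alpha Ax^{k+1}+(1-\alpha)(b-By^k)+By^{k+1}-b\big),
\end{aligned}
\right. \tag{1.2}
\end{equation}
where $G_1$ is positive definite. We call (1.2) the \emph{P-GADMM} if $G_2=0$ and $B$ has full column rank, and the \emph{DP-GADMM} if $G_2$ is positive definite.

Upper bounds for the error of such methods are well developed. Fang et al.\ [4] obtained $\mathcal O(1/k)$ rates for (1.2). Yang and Han [5] proved linear convergence of the ADMM when $\partial f$ and $\partial g$ are piecewise linear multifunctions, and Han, Sun and Zhang [6] treated the semi-proximal ADMM under a calmness condition. Peng, Liu, Zhang and Yao [7] proved that, for piecewise linear $\partial f$ and $\partial g$, both versions of (1.2) satisfy
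\begin{equation}
d_{k+1}^2\le\tau d_k^2,\qquad 0<\tau<1, \tag{1.3}
\end{equation}
where $d_k$ is a weighted distance from the $k$-th iterate to the set of KKT points. Wang and Xiao [8] then proved Q-linear convergence of a related method for convex composite programs.

The known lower bounds are of two kinds. The first kind exhibits slow problems in a class: Nishihara et al.\ [9] did this for the over-relaxed ADMM, and Chen et al.\ [10] did it for the ergodic KKT residual of the ADMM. The second kind treats a given problem on which the iteration is eventually governed by a single matrix. Bauschke et al.\ [11] found the exact rate for two subspaces. Boley [12] analyzed linear and quadratic programs with a unique, strictly complementary solution. Liang, Fadili and Peyr\'e [13] obtained the optimal local rate for locally polyhedral functions under a nondegeneracy condition. The estimate (1.3) needs no such condition, and it covers sequences that switch between linear pieces forever. To our knowledge, it has not been decided whether (1.3) gives the true order of convergence in this generality.

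We answer this question under the assumptions of [7]. The following statements concern sequences that do not reach a KKT point in finitely many steps.
\begin{itemize}
\item[(a)] The DP-GADMM satisfies $d_{k+1}\ge c\,d_k$ for all large $k$, where $c>0$ does not depend on the starting point, on $b$, or on $\mathcal X$ and $\mathcal Y$ (Theorem 4.1).
\item[(b)] The P-GADMM satisfies such an inequality, with $c$ depending on the problem, unless $\beta(\alpha-1)$ belongs to a finite set of positive numbers determined by $g$, $\mathcal Y$ and $B$ (Theorem 3.1). Even then it is never Q-superlinear (Theorem 3.2).
\item[(c)] For every $\alpha\in(1,2)$ and every prescribed speed, there is a problem on which the P-GADMM converges at least that fast, without terminating, from almost every starting point near the solution (Theorem 5.1).
\item[(d)] This requires transcendental data. If the data of the problem and of the method are algebraic, then $d_k\ge e^{-Ck}$ for all large $k$. If they have transcendence degree one, then $d_k\ge e^{-Ck^2}$ infinitely often (Theorem 3.3). The exponent $2$ is sharp, and degree two suffices for arbitrary speed (Corollary 5.1).
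\end{itemize}

Parts (c) and (d) have a precedent in fractal geometry. Hochman [14] used the fact that algebraic self-similar systems without exact overlaps are exponentially separated. Baker [15] and B\'ar\'any and K\"aenm\"aki [16] showed that this fails for real parameters. We borrow from [15] the idea of interlacing two Liouville numbers. Products of singular and invertible matrices that decay superexponentially without vanishing also occur in the theory of random cocycles; see [17]. In our setting the order of the factors must be produced by the iteration itself, on a convex problem and from almost every starting point near the solution.

Section 2 collects notation and tools. Sections 3 and 4 prove the lower bounds for the P-GADMM and the DP-GADMM, respectively. Section 5 constructs the examples, and Section 6 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|x\|_M^2=x^\top Mx$, and $t_+=\max\{t,0\}$. The conjugate of a convex function $h$ is $h^*$. A multifunction is \emph{piecewise linear} if its graph is a finite union of polyhedra. The following condition is in force throughout.

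\medskip\noindent\textbf{Condition (i).} Problem (1.1) has an optimal solution, and $\partial f$ and $\partial g$ are piecewise linear.
\medskip

Let $\hat f$ equal $f$ on $\mathcal X$ and $+\infty$ elsewhere, and define $\hat g$ likewise. Then $\partial\hat f$ and $\partial\hat g$ are piecewise linear. The set $\mathcal U^*$ of KKT points consists of all $u=(x,y,\lambda)$ with $A^\top\lambda\in\partial\hat f(x)$, $B^\top\lambda\in\partial\hat g(y)$ and $Ax+By=b$. It is nonempty and closed.

Both subproblems in (1.2) are strongly convex, so (1.2) defines a map $u^{k+1}=T(u^k)$ on $\R^{n+m+\ell}$. This map is characterized by the multiplier update together with
\begin{equation}
\begin{aligned}
\xi^{k+1}&:=A^\top\big(\lambda^k-\beta(Ax^{k+1}+By^k-b)\big)-G_1(x^{k+1}-x^k)\in\partial\hat f(x^{k+1}),\\
\zeta^{k+1}&:=B^\top\lambda^{k+1}-G_2(y^{k+1}-y^k)\in\partial\hat g(y^{k+1}).
\end{aligned} \tag{2.1}
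\end{equation}
The error is $d_k=\min\{\|u^k-u^*\|_H: u^*\in\mathcal U^*\}$, where $H$ is the positive definite matrix
\[
H=\begin{pmatrix}G_1&0&0\\ 0&\frac\beta\alpha B^\top B+G_2&\frac{1-\alpha}\alpha B^\top\\ 0&\frac{1-\alpha}\alpha B&\frac1{\alpha\beta}I_\ell\end{pmatrix}.
\]

\noindent\textbf{Lemma 2.1.} ([4]; [7, Lemmas 3.1 and 4.1, Theorems 3.1 and 4.1]) Let $\{u^k\}$ be generated by the P-GADMM or the DP-GADMM. Then $\|u^{k+1}-u^*\|_H\le\|u^k-u^*\|_H$ for all $u^*\in\mathcal U^*$ and $k\ge1$. Moreover, there is $\tau\in(0,1)$ such that (1.3) holds for all $k\ge1$.
\medskip

Taking $u^*$ nearest to $u^k$ gives $\|u^l-u^k\|_H\le2d_k$ for $l\ge k\ge1$. Hence $u^k$ converges to some $u^\infty\in\mathcal U^*$, and $\tilde u^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k):=u^k-u^\infty$ satisfies
\begin{equation}
d_k\le\|\tilde u^k\|_H\le2d_k\qquad(k\ge1). \tag{2.2}
\end{equation}
The sequence \emph{terminates} if $d_k=0$ for some $k$. It converges \emph{exactly linearly} if it does not terminate and $\liminf_k d_{k+1}/d_k>0$.

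Put $\tilde\xi^k=\xi^k-A^\top\lambda^\infty$ and $\tilde\zeta^k=\zeta^k-B^\top\lambda^\infty$. These vectors tend to zero. The equalities in (2.1) hold for the quantities with tildes and with $b=0$, and the multiplier update becomes
\begin{equation}
\tilde\lambda^k-\beta(\alpha-1)B\tilde y^k=\tilde\lambda^{k+1}+\beta(\alpha A\tilde x^{k+1}+B\tilde y^{k+1}). \tag{2.3}
\end{equation}

We often use the following fact. If $S$ is a finite union of polyhedra and $z\in S$, then each point of $S$ close to $z$ lies in one of those polyhedra that contain $z$. In particular, $S-z$ coincides with a cone near the origin.

A closed proper convex function $h$ has a piecewise linear subdifferential if and only if its domain is a finite union of polyhedra on each of which $h$ is a polynomial of degree at most two [18, Proposition 12.30]. We fix such a representation and let $L_h$ be the largest norm of the Hessians of these polynomials. We may take $L_{\hat f}=L_f$ and $L_{\hat g}=L_g$.

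\medskip\noindent\textbf{Lemma 2.2.} Let $h$ be such a function and let $\xi\in\partial h(z)$. If $(z+p,\xi+q)$ and $(z+p',\xi+q')$ lie in the graph of $\partial h$ and are close enough to $(z,\xi)$, then
\[
p^\top q'\le L_h\|p\|\,\|p'\|.
\]

\begin{proof}
By the fact above, $\xi+tq\in\partial h(z+tp)$ for $t\in[0,1]$. Integration gives
\[
h(z+tp)=h(z)+t\,p^\top\xi+\tfrac12t^2p^\top q\qquad(0\le t\le1).
\]
Some piece of $h$ contains $z+tp$ for a nontrivial interval of $t$, so $0\le p^\top q\le L_h\|p\|^2$. The same holds for $(p',q')$. Insert both expansions into
\[
h(z+tp)\ge h(z+t'p')+(tp-t'p')^\top(\xi+t'q').
\]
This yields $2tt'\,p^\top q'\le t^2p^\top q+t'^2p'^\top q'$ for all $t,t'\in[0,1]$. Optimizing over $t/t'$ gives $p^\top q'\le(p^\top q)^{1/2}(p'^\top q')^{1/2}$.
\end{proof}

\noindent\textbf{Lemma 2.3.} For both methods and all large $k$,
\begin{equation}
\|\tilde x^k\|_{G_1}^2\le\big(L_f+\|\beta A^\top A+G_1\|\big)\|\tilde x^k\|\,\|\tilde x^{k+1}\|+(A\tilde x^k)^\top(\beta B\tilde y^k-\tilde\lambda^k). \tag{2.4}
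\end{equation}

\begin{proof}
By (2.1), $G_1\tilde x^k=\tilde\xi^{k+1}+(\beta A^\top A+G_1)\tilde x^{k+1}+A^\top(\beta B\tilde y^k-\tilde\lambda^k)$. Take the inner product with $\tilde x^k$. Lemma 2.2 for $\hat f$ at $(x^\infty,A^\top\lambda^\infty)$ gives $(\tilde x^k)^\top\tilde\xi^{k+1}\le L_f\|\tilde x^k\|\|\tilde x^{k+1}\|$ for large $k$.
\end{proof}

We say that the data are \emph{defined over} a field $\F\subset\R$ if $\alpha$, $\beta$ and the entries of $A,B,b,G_1,G_2$ lie in $\F$, and the graphs of $\partial\hat f$ and $\partial\hat g$ are finite unions of polyhedra given by inequalities with coefficients in $\F$. Some finitely generated field has this property. The least transcendence degree over $\mathbb Q$ of such a field is the \emph{transcendence degree of the data}. We need one classical result about transcendental numbers.

\medskip\noindent\textbf{Lemma 2.4.} (Gelfond's criterion [19, 20]) There is an absolute constant $C_0>0$ with the following property. Let $\theta\in\R$. Suppose that for every large integer $N$ there is a nonzero $P\in\mathbb Z[X]$ of degree at most $N$, with coefficients of modulus at most $e^N$, such that $|P(\theta)|\le e^{-C_0N^2}$. Then $\theta$ is algebraic.

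\section{Lower bounds for the convergence rate of the P-GADMM}

In this section $G_2=0$ and $B$ has full column rank, so $\tilde\zeta^k=B^\top\tilde\lambda^k$ for $k\ge1$. Write the graph of $\partial\hat g$ as a finite union of nonempty polyhedra, and let $V_i$ be the linear subspaces parallel to their affine hulls. Define
\[
\Sigma=\{\kappa>0:\ (p,\kappa B^\top Bp)\in V_i\ \text{for some $i$ and some $p\ne0$}\}.
\]
For example, if $g$ is quadratic, $\mathcal Y=\R^m$ and $B=-I$, then $\Sigma$ consists of the positive eigenvalues of $\nabla^2g$.

\medskip\noindent\textbf{Lemma 3.1.} The set $\Sigma$ is finite. For every real $\kappa\notin\Sigma\cup\{0\}$, the map $(p,q)\mapsto q-\kappa B^\top Bp$ is injective on each $V_i$.

\begin{proof}
For $\kappa>0$, injectivity follows from the definition of $\Sigma$. Each $(p,q)\in V_i$ is a multiple of a difference of two points of the graph, so $p^\top q\ge0$. If $\kappa<0$ and $q=\kappa B^\top Bp$, this forces $Bp=0$ and thus $(p,q)=0$.

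In a basis of $V_i\ne\{0\}$, the matrix of the map is affine in $\kappa$ and has full column rank at $\kappa=-1$. One of its maximal minors is therefore a nonzero polynomial in $\kappa$. Hence $\Sigma$ is finite.
\end{proof}

\noindent\textbf{Theorem 3.1.} Suppose that $\beta(\alpha-1)\notin\Sigma$. Then there is $c>0$ such that every sequence generated by the P-GADMM satisfies $d_{k+1}\ge c\,d_k$ for all sufficiently large $k$.

\begin{proof}
Let $k$ be large, and put $R=\|\tilde u^k\|$ and $r=\|\tilde u^{k+1}\|$. The letter $C$ denotes constants that depend only on the data. By (2.2), it suffices to prove $R\le Cr$.

Suppose first that $\alpha\ne1$, and put $\kappa=\beta(\alpha-1)$. The pair $(\tilde y^k,B^\top\tilde\lambda^k)$ lies in some $V_i$. Lemma 3.1 and (2.3) give
\[
\|\tilde y^k\|\le C\|B^\top(\tilde\lambda^k-\kappa B\tilde y^k)\|\le Cr.
\]
Then (2.3) gives $\|\tilde\lambda^k\|\le Cr$, and (2.4) gives $\|\tilde x^k\|\le Cr$.

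Now let $\alpha=1$. By (2.3) at the indices $k$ and $k-1$,
\[
\|\tilde\lambda^k\|\le Cr,\qquad\|\tilde\lambda^{k-1}\|\le CR,\qquad\beta(A\tilde x^k+B\tilde y^k)=\tilde\lambda^{k-1}-\tilde\lambda^k.
\]
Since $\partial\hat g^*=(\partial\hat g)^{-1}$ is piecewise linear, Lemma 2.2 applies to $\hat g^*$. Together with $(\tilde\zeta^k)^\top\tilde y^k\ge0$, it gives
\[
\beta(A\tilde x^k+B\tilde y^k)^\top B\tilde y^k=(\tilde\zeta^{k-1}-\tilde\zeta^k)^\top\tilde y^k\le L_{\hat g^*}\|\tilde\zeta^{k-1}\|\,\|\tilde\zeta^k\|\le CrR.
\]
By (2.4), $\|\tilde x^k\|_{G_1}^2\le CrR+\beta(A\tilde x^k)^\top B\tilde y^k$. Adding these two inequalities, we get
\[
\|\tilde x^k\|_{G_1}^2+\beta\|B\tilde y^k\|^2\le CrR.
\]
Also $\|\tilde\lambda^k\|^2\le CrR$. Hence $R^2\le CrR$.
\end{proof}

Since $\Sigma\subset(0,\infty)$, we obtain the following result, which includes the proximal ADMM.

\medskip\noindent\textbf{Corollary 3.1.} If $0<\alpha\le1$, every sequence generated by the P-GADMM terminates or converges exactly linearly. For a given problem and a given $\beta$, the same holds for all but finitely many $\alpha\in(1,2)$.
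\medskip

The remaining results of this section hold for every $\alpha\in(0,2)$.

\medskip\noindent\textbf{Lemma 3.2.} Let the data be defined over $\F$. There is a finite set $\mathcal M$ of matrices over $\F$ such that every sequence generated by the P-GADMM satisfies $\tilde u^{k+1}=M_k\tilde u^k$, with $M_k\in\mathcal M$, for all $k$ from some index $k_0$ on.

\begin{proof}
By (2.1), the graph of $T$ is a finite union of polyhedra defined over $\F$. The subspace parallel to the affine hull of each of them is also defined over $\F$. It contains no vector $(0,v)$ with $v\ne0$, because $T$ is single-valued. So it lies in the graph of a matrix over $\F$. Let $\mathcal M$ contain one such matrix for each polyhedron. For large $k$, the points $(u^k,u^{k+1})$ and $(u^\infty,u^\infty)$ lie in a common polyhedron, and the claim follows.
\end{proof}

\noindent\textbf{Theorem 3.2.} Let $\{u^k\}$ be a nonterminating sequence generated by the P-GADMM.
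\begin{itemize}
\item[(i)] For some $c>0$, the inequality $d_{k+1}\ge c\,d_k$ holds on arbitrarily long blocks of consecutive indices. In particular, the convergence is not Q-superlinear.
\item[(ii)] Every neighborhood of $u^\infty$ contains a starting point from which the P-GADMM converges exactly linearly.
\end{itemize}

\begin{proof}
(i) Let $r(p)=\max_{k\ge k_0}\operatorname{rank}(M_{k+p-1}\cdots M_k)$. This is nonincreasing in $p$, so it equals a constant $r$ for $p\ge p_0$. Given $N$, choose $k$ such that $M_{k+p_0+N-1}\cdots M_k$ has rank $r$.

Let $k+p_0\le j<k+p_0+N$ and put $\Pi=M_{j-1}\cdots M_{j-p_0}$. Both $\Pi$ and $M_j\Pi$ are factors of the chosen product, so their ranks are at least $r$, and hence equal to $r$. Thus $M_j$ is injective on the range of $\Pi$, which contains $\tilde u^j$. Only finitely many pairs $(M_j,\Pi)$ are possible. Therefore $\|\tilde u^{j+1}\|_H\ge2c\|\tilde u^j\|_H$ with $c>0$ independent of $N$ and $j$. Now use (2.2).

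(ii) By the proof of (i), there are $k_N\to\infty$ such that $\|\tilde u^{j+1}\|_H\ge2c\|\tilde u^j\|_H$ for $k_N\le j<k_N+N$. Take any $\delta>0$ so small that the graph of $T$, translated by $-(u^\infty,u^\infty)$, coincides with a cone on $\{(v,v'):\|v\|_H,\|v'\|_H\le\delta\}$. Put
\[
v^{N,j}=\delta\,\tilde u^{k_N+j}/\|\tilde u^{k_N}\|_H\qquad(j\ge0).
\]
Lemma 2.1 and (2.2) give $\|v^{N,j}\|_H\le\delta\min\{1,2\tau^{j/2}\}$. So $T(u^\infty+v^{N,j})=u^\infty+v^{N,j+1}$ for large $N$.

Along a subsequence, $v^{N,j}\to v^j$ for every $j$. The graph of $T$ is closed, so $\{u^\infty+v^j\}$ is generated by the P-GADMM. We have $\|v^0\|_H=\delta$, $v^j\to0$, and $\|v^{j+1}\|_H\ge2c\|v^j\|_H$ for all $j$. By (2.2), this sequence converges exactly linearly.
\end{proof}

Theorem 3.2 does not exclude very large gains between the blocks. These gains are limited by the arithmetic of the data.

\medskip\noindent\textbf{Lemma 3.3.} Let $\F\subset\R$ be a finitely generated field of transcendence degree $t\in\{0,1\}$, and let $\mathcal M$ be a finite set of $D\times D$ matrices over $\F$. There is $C>0$ with the following property. For every large $k$, let $\Delta_k$ be a nonzero minor of a product of $k$ matrices from $\mathcal M$. If $t=0$, then $|\Delta_k|\ge e^{-Ck}$ for all these $k$. If $t=1$, then $|\Delta_k|\ge e^{-Ck^2}$ for infinitely many $k$.

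\begin{proof}
Let $\mathcal Z=\mathbb Z$ if $t=0$, and $\mathcal Z=\mathbb Z[\theta]$ with $\theta\in\F$ transcendental if $t=1$. Then $\F$ is a finite extension of the fraction field of $\mathcal Z$. List a basis of this extension in a column vector $w$. For $a\in\F$, let $W(a)$ be the matrix over the fraction field with $W(a)w=aw$. The map $W$ is a ring homomorphism, and $W(a)$ is invertible for $a\ne0$. Choose $q\in\mathcal Z\setminus\{0\}$ such that $qW(a)$ has entries in $\mathcal Z$ whenever $a$ is an entry of a matrix in $\mathcal M$.

If $\Delta_k$ has order $r\le D$, it is a signed sum of at most $r!\,D^{rk}$ products of $rk$ such entries. Hence $W_k=q^{rk}W(\Delta_k)$ has entries in $\mathcal Z$, and $\|W_k\|\le e^{C_1k}$. Here and below, the $C_i$ depend only on $\F$ and $\mathcal M$. One eigenvalue of $W_k$ is $q^{rk}\Delta_k$, so
\begin{equation}
0<|\det W_k|\le e^{C_2k}|\Delta_k|. \tag{3.1}
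\end{equation}
If $t=0$, then $\det W_k$ is an integer, and the claim follows.

If $t=1$, the same expansion shows that $\det W_k=P_k(\theta)$, where $P_k\in\mathbb Z[X]$ is nonzero, has degree at most $C_3k$, and has coefficients of modulus at most $e^{C_3k}$. Put $C=2C_0C_3^2$ and suppose that $|\Delta_k|<e^{-Ck^2}$ for all large $k$. For large $N$ and $k=\lfloor N/C_3\rfloor$, inequality (3.1) then gives $|P_k(\theta)|\le e^{-C_0N^2}$. This contradicts Lemma 2.4.
\end{proof}

\noindent\textbf{Theorem 3.3.} Let the data have transcendence degree $t\le1$. There is $C>0$ such that every nonterminating sequence generated by the P-GADMM satisfies
\begin{itemize}
\item[(i)] $d_k\ge e^{-Ck}$ for all sufficiently large $k$, if $t=0$;
\item[(ii)] $d_k\ge e^{-Ck^2}$ for infinitely many $k$, if $t=1$.
\end{itemize}

\begin{proof}
Let $\Pi_k=M_{k_0+k-1}\cdots M_{k_0}$, with the matrices of Lemma 3.2. The kernels of the $\Pi_k$ increase, so they equal a fixed subspace $\mathcal N$ for large $k$. The sequence does not terminate, so $\tilde u^{k_0}\notin\mathcal N$. Let $r\ge1$ be the eventual rank of $\Pi_k$, let $\sigma_1\ge\dots\ge\sigma_r$ be its nonzero singular values, and let $\Delta_k$ be a nonzero minor of order $r$. Since $|\Delta_k|\le\sigma_1\cdots\sigma_r$,
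\[
\|\tilde u^{k_0+k}\|\ge\sigma_r\operatorname{dist}(\tilde u^{k_0},\mathcal N)\ge|\Delta_k|\,\|\Pi_k\|^{1-r}\operatorname{dist}(\tilde u^{k_0},\mathcal N).
\]
We have $\|\Pi_k\|\le(\max_{M\in\mathcal M}\|M\|)^k$. Lemma 3.3 and (2.2) now give both claims, after enlarging $C$.
\end{proof}

\noindent\textbf{Remark 3.1.} By Theorem 3.2(ii), there is no problem on which the linear rate in [7, Theorem 3.1] can be replaced by a superlinear rate for all starting points, unless every sequence terminates. In contrast to [12, 13], none of the results above assumes uniqueness or nondegeneracy of the solution.

\section{The lower bound for the convergence rate of the DP-GADMM}

We now let $G_2$ be positive definite. The second proximal term removes the exceptional set $\Sigma$.

\medskip\noindent\textbf{Lemma 4.1.} Every sequence generated by the DP-GADMM satisfies, for all large $k$,
\[
\lambda_{\min}(G_2)\|\tilde y^k\|\le(L_g+\|G_2\|)\|\tilde y^{k+1}\|+\|B\|\,\|\tilde\lambda^{k+1}\|,
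\]
where $\lambda_{\min}(G_2)$ is the least eigenvalue of $G_2$.

\begin{proof}
By (2.1), $G_2\tilde y^k=\tilde\zeta^{k+1}+G_2\tilde y^{k+1}-B^\top\tilde\lambda^{k+1}$. Take the inner product with $\tilde y^k$, and use $(\tilde y^k)^\top\tilde\zeta^{k+1}\le L_g\|\tilde y^k\|\|\tilde y^{k+1}\|$ from Lemma 2.2.
\end{proof}

\noindent\textbf{Theorem 4.1.} Let $L=\max\{L_f,L_g\}$. There is $c_0>0$, depending only on $A$, $B$, $G_1$, $G_2$, $\alpha$ and $\beta$, such that every sequence generated by the DP-GADMM satisfies
\begin{equation}
d_{k+1}\ge\frac{c_0}{1+L}\,d_k\qquad\text{for all sufficiently large }k. \tag{4.1}
\end{equation}
In particular, the sequence terminates or converges exactly linearly.

\begin{proof}
Let $C$ denote constants that depend only on the six listed quantities. Lemma 4.1 gives $\|\tilde y^k\|\le C(1+L)\|\tilde u^{k+1}\|$. A bound of the same form follows for $\|\tilde\lambda^k\|$ from (2.3), and then for $\|\tilde x^k\|$ from (2.4). So $\|\tilde u^k\|_H\le C(1+L)\|\tilde u^{k+1}\|_H$, and (2.2) gives (4.1).
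\end{proof}

\noindent\textbf{Corollary 4.1.} If $f$ and $g$ are piecewise affine, and in particular for linear programs, the DP-GADMM satisfies $d_{k+1}\ge c_0d_k$ for all large $k$, with $c_0$ independent of $f$, $g$, $b$, $\mathcal X$ and $\mathcal Y$.

\medskip\noindent\textbf{Remark 4.1.} Theorem 4.1 shows that [7, Theorem 4.1] gives the true order of convergence of every nonterminating sequence. Termination does occur. For $f(x)=|x|$, $g(y)=|y|$ and the constraint $x-y=0$, every small $u^0$ gives $u^1\in\mathcal U^*$.

\medskip\noindent\textbf{Remark 4.2.} The dependence on $L$ in (4.1) is sharp. Take scalar data $f(x)=Lx^2/2$, $g=0$, $A=b=0$, $B=G_1=G_2=1$, $\mathcal X=\mathcal Y=\R$, and $u^0=(1,0,0)$. Then $d_{k+1}=d_k/(1+L)$.

\section{Examples of superlinear convergence}

The construction has three steps. We first build a piecewise linear map with one orbit that decays very fast. We then embed this orbit in a gradient map that sends almost every point to a positive multiple of it. Finally, we realize the gradient map by the P-GADMM.

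The map in the first step reads the digits of a number $\theta$ with two pointers. One pointer always moves forward. The other runs from the first digit to the last nonzero digit found so far, multiplies the state by the tiny remainder of $\theta$ at that place, and starts again.

\medskip\noindent\textbf{Lemma 5.1.} Let $\{\omega_k\}_{k\ge1}$ be a positive sequence. If $\omega_k=o(k^2)$, put $(N,t)=(8,1)$; otherwise put $(N,t)=(64,2)$. There exist
\begin{itemize}
\item a field $\F$ generated over $\mathbb Q$ by $t$ real numbers,
\item a map $\Phi:\R^N\to\R^N$, each component of which is a finite sum of terms $\pm(a^\top w)_+$ with $a\in\F^N$,
\item a vector $w^1\in\F^N$ with positive entries,
\end{itemize}
such that the sequence $w^{k+1}=\Phi(w^k)$ never vanishes and $\|w^k\|_\infty\le2e^{-\omega_k}$ for all large $k$.

\begin{proof}
\emph{Step 1: the sequence.} Let $\gamma=2^{-12}$. Take integers $0=p_0<p_1<\cdots$, called marks, with $p_{j+1}\ge8p_j$. For $i\ge0$, let $\delta_i=1$ if $i$ is a mark and $\delta_i=0$ otherwise. Put $r_i=\sum_{l\ge0}\delta_{i+l}\gamma^l$ and $\theta=r_0$. Then
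\begin{equation}
r_{i+1}=\frac{r_i-\delta_i}\gamma,\qquad 0<r_i-\delta_i\le2\gamma,\qquad r_{p_j}-1\le2\gamma^{p_{j+1}-p_j}\le e^{-p_{j+1}}. \tag{5.1}
\end{equation}
Define $j(0)=-1$ and $j(i+1)=j(i)+\delta_i$. Thus $p_{j(k)}<k\le p_{j(k)+1}$ for $k\ge1$.

Start with $i_1=0$ and $\mu_1=1$. Call $k$ a \emph{reset time} if $i_k=p_{j(k)}$, and put
\[
(i_{k+1},\mu_{k+1})=\begin{cases}\big(0,\ (r_{i_k}-1)\mu_k\big)&\text{at a reset time},\\ (i_k+1,\ \mu_k)&\text{otherwise}.\end{cases}
\]
By induction $i_k\le p_{j(k)}$, so $\nu_k:=j(k)-j(i_k)-1\ge0$. The index $k$ is a reset time if and only if $\delta_{i_k}=1$ and $\nu_k=0$. Using the Kronecker product, define
\[
v^k=\mu_k\,(1,r_{i_k}),\qquad c^k=(1,\ r_k,\ \gamma^{j(k)},\ \gamma^{\nu_k}),\qquad w^k=v^k\otimes c^k\in\R^8.
\]
Write $v=v^k$ and $c=c^k$. At a reset time,
\[
v^{k+1}=(v_2-v_1)(1,\theta),\qquad c^{k+1}=\Big(c_1,\ \frac{c_2-\delta_kc_1}\gamma,\ \gamma^{\delta_k}c_3,\ \gamma^{\delta_k}c_3\Big).
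\]
At all other times,
\[
v^{k+1}=\Big(v_1,\ \frac{v_2-\delta_{i_k}v_1}\gamma\Big),\qquad c^{k+1}=\Big(c_1,\ \frac{c_2-\delta_kc_1}\gamma,\ \gamma^{\delta_k}c_3,\ \gamma^{\delta_k-\delta_{i_k}}c_4\Big).
\]
So $w^{k+1}$ is obtained from $w^k$ by a matrix over $\mathbb Q(\theta)$ that depends only on $\delta_k$, on $\delta_{i_k}$, and on whether $\nu_k=0$. All $w^k$ have positive entries, and $w^1\in\mathbb Q(\theta)^8$.

\emph{Step 2: the decay.} Let $j\ge1$. Any $p_j+1$ consecutive times in $(p_j,p_{j+1}]$ include a reset time. By (5.1), each such reset multiplies $\mu_k$ by at most $e^{-p_{j+1}}$. If $8p_j\le k\le p_{j+1}$, the number of these resets before time $k$ is at least $k/(p_j+1)-2\ge k/(4p_j)$. Since $\mu_k$ is nonincreasing,
\begin{equation}
-\log\mu_k\ge\min\{k,p_{j+1}\}\,\frac{p_{j+1}}{4p_j}\qquad(j\ge1,\ k\ge8p_j). \tag{5.2}
\end{equation}

Suppose that $\omega_k=o(k^2)$. Then $\max_{k\le K}\omega_k/k=o(K)$. Starting from $p_1=1$, we can therefore choose each $p_{j+1}\ge8p_j$ so large that
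\[
\max_{k\le8p_{j+1}}\frac{\omega_k}k\le\frac{p_{j+1}}{32p_j}.
\]
For $8p_j\le k\le8p_{j+1}$ we have $\min\{k,p_{j+1}\}\ge k/8$, so (5.2) gives $\mu_k\le e^{-\omega_k}$. We take $\F=\mathbb Q(\theta)$.

In the other case, put $q_1=1$, $q_2=8$, and choose integers $q_{l+2}\ge\max\{8q_{l+1},\omega_1,\dots,\omega_{8q_{l+1}}\}$. Carry out Step 1 twice, with the marks $0,q_1,q_3,\dots$ and $0,q_2,q_4,\dots$. Let $\F$ be generated by the two values of $\theta$. Redefine $w^k\in\R^{64}$ as the Kronecker product of the two vectors, and $\mu_k$ as the product of the two scalars. If $8q_l\le k\le8q_{l+1}$, then (5.2) for the consecutive marks $q_l$ and $q_{l+2}$ gives $-\log\mu_k\ge q_{l+2}\ge\omega_k$.

\emph{Step 3: the map.} In both cases, the first entry of $w^k/\mu_k$ is $1$. Each entry is a product of at most four numbers from $[0,2\gamma]\cup[1,1+2\gamma]$. Hence $\|w^k\|_\infty\le2\mu_k$, and there is $\chi^k\in\{0,1\}^N$ with
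\[
\|w^k/\mu_k-\chi^k\|_1\le64\big((1+2\gamma)^4-1\big)<\tfrac14.
\]
The numbers $r_{i_k}$, $r_k$ and $\gamma^{\nu_k}$ of each copy of Step 1 are among the entries of $w^k/\mu_k$. So $\chi^k$ determines the matrix used at time $k$, and we may write $w^{k+1}=M_{\chi^k}w^k$. For each $\chi$ that occurs, define the linear form
\[
\pi_\chi(w)=\tfrac12w_1-\sum_{i:\chi_i=1}(w_1-w_i)-\sum_{i:\chi_i=0}w_i.
\]
Then $\pi_\chi(w^k)/\mu_k$ is within $\frac14$ of $\frac12-\|\chi-\chi^k\|_1$. It is thus at least $\frac14$ if $\chi=\chi^k$, and at most $-\frac14$ otherwise. Choose an integer $K$ with $\|M_\chi w^k\|_\infty\le K\mu_k/4$ for all $\chi$ and $k$, and put
\[
\Phi_i(w)=\sum_\chi\Big[\big(K\pi_\chi(w)+(M_\chi w)_i\big)_+-\big(K\pi_\chi(w)\big)_+\Big].
\]
At $w^k$, only $\chi=\chi^k$ contributes, and $\Phi(w^k)=w^{k+1}$.
\end{proof}

\noindent\textbf{Lemma 5.2.} Let $\F$, $\Phi$ and $\{w^k\}$ be as in Lemma 5.1. There is a continuously differentiable $\varphi:\R^{2N+1}\to\R$ whose gradient $S=\nabla\varphi$ is positively homogeneous, piecewise linear and defined over $\F$, and which has the following property. For almost every $s$ there are $k_0\ge0$ and $\mu>0$ such that the iterates of $S$ satisfy
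\[
\|S^{k_0+k}(s)\|=\mu\|w^k\|\qquad\text{for all }k\ge1.
\]

\begin{proof}
\emph{Step 1: the function.} Since $\Phi$ is positively homogeneous, we may rescale the sequence so that the entries of $w^1$ sum to $1$. Write $\R^{2N+1}=\R\times\R^N\times\R^N$, with unit vectors $\ee_0,\ee_1,\dots,\ee_{2N}$, and put $\one=\ee_1+\dots+\ee_{2N}$. Let $z^k=(0,w^k,0)$ for odd $k$ and $z^k=(0,0,w^k)$ for even $k$.

We form a list of pairs of vectors $(a_j,h_j)$, $1\le j\le J$. It begins with
\[
(a_1,h_1)=(\ee_0,\one),\qquad(a_2,h_2)=(\ee_0,z^1-\ee_0).
\]
For each $i$ and each term $\epsilon\,(a^\top w)_+$ of $\Phi_i$, where $\epsilon\in\{1,-1\}$, we append the four pairs
\[
\big((0,a,0),\ \tfrac\epsilon2\ee_{N+i}\pm\ee_0\big),\qquad\big((0,0,a),\ \tfrac\epsilon2\ee_i\pm\ee_0\big).
\]
We have $h_1^\top h_2=1$. For $i,j\ge3$, we have $|h_1^\top h_j|=\frac12$, $|h_2^\top h_j|\ge\frac12$ and $|h_i^\top h_j|\ge\frac34$. Thus
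\begin{equation}
h_i^\top h_j\ne0\ \text{ for all }i,j,\qquad\ee_0^\top h_j\ne0\ \text{ for }j\ge2. \tag{5.3}
\end{equation}

Define a function on $\R^2$ by
\[
\psi(\sigma,\rho)=\begin{cases}\sigma\rho-\frac34\rho|\rho|,&|\rho|\le\sigma,\\[2pt] \frac14\operatorname{sgn}(\rho)(2\sigma-|\rho|)^2,&\sigma\le|\rho|\le2\sigma,\\[2pt] 0,&|\rho|\ge2\sigma.\end{cases}
\]
The values and gradients agree on the common boundaries, so $\psi$ is continuously differentiable. Both partial derivatives have modulus at most $\sigma_+$, and $\nabla\psi(\sigma,0)=(0,\sigma_+)$. On each of the four nonzero quadratic pieces, $|\partial^2\psi/\partial\rho^2|\ge\frac12$.

For a large integer $\Lambda\ge2$, to be fixed below, put
\[
\varphi(s)=\tfrac12s_0|s_0|+\sum_{j=1}^J\Lambda^{-j}\psi\big(a_j^\top s,\ \Lambda^jh_j^\top s\big).
\]
Its gradient is positively homogeneous, piecewise linear and defined over $\F$. Also $\|S(s)\|\le C_1\|s\|$, with $C_1$ independent of $\Lambda$.

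\emph{Step 2: the orbit of $\ee_0$.} The gradient of the $j$-th summand equals $(a_j^\top s)_+h_j$ if $h_j^\top s=0$, and it vanishes if $\Lambda^j|h_j^\top s|\ge2a_j^\top s$.

At $\ee_0$, only the summand $j=1$ contributes. At $s=\ee_0+\one$, we have $h_2^\top s=0$ and $|h_j^\top s|\ge\frac12$ for $j\ne2$, so only $j=2$ contributes when $\Lambda$ is large. At $z^k$, every $j$ with $a_j^\top z^k\ne0$ has $h_j^\top z^k=0$, and the contributions add up to $\Phi(w^k)$ placed in the other block. Therefore
\begin{equation}
S(\ee_0)=\ee_0+\one,\qquad S(\ee_0+\one)=z^1,\qquad S(z^k)=z^{k+1}. \tag{5.4}
\end{equation}
It remains to show that almost every orbit reaches the open ray $\{\mu\ee_0:\mu>0\}$.

\emph{Step 3: expansion.} The hyperplanes $s_0=0$ and $\Lambda^jh_j^\top s=l\,a_j^\top s$, for $1\le j\le J$ and $l\in\{0,\pm1,\pm2\}$, divide the space into closed cells. On each cell, every summand of $\varphi$ is quadratic. Call $j$ \emph{active} in a cell if $\Lambda^j|h_j^\top s|<2a_j^\top s$ in its interior. In a cell with no active index, $S(s)=|s_0|\ee_0$. In a cell whose largest active index is $j$, we have $S(s)=Qs$ with
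\[
Q=\kappa\Lambda^jh_jh_j^\top+\mathcal O(\Lambda^{j-1}),\qquad|\kappa|\ge\tfrac12,
\]
where the implied constant is independent of $\Lambda$.

Put $\eta=\frac12\min_{i,j}|h_i^\top h_j|/\|h_j\|$, which is positive by (5.3). Call $v\ne0$ \emph{transversal} if $|h_i^\top v|\ge\eta\|v\|$ for all $i$. For such $v$ and large $\Lambda$, the direction of $Qv$ is within $\mathcal O(1/\Lambda)$ of $\pm h_j/\|h_j\|$. So there is $c_1>0$ such that, for all large $\Lambda$ and all transversal $v$,
\begin{equation}
\|Qv\|\ge c_1\Lambda\|v\|,\qquad Qv\text{ is transversal},\qquad\ee_0^\top Qv\ne0\ \text{ if }j\ge2. \tag{5.5}
\end{equation}
Fix $\Lambda$ such that (5.4) and (5.5) hold and $c_1\Lambda>(5J+2)C_1$.

\emph{Step 4: almost every orbit is captured.} Fix $s$, and put $s^k(t)=S^k(s+th_2)$ for $t\in[0,1]$. We define intervals of level $k$ on which $s^k(t)$ is affine, with a transversal derivative of norm at least $(c_1\Lambda)^k\|h_2\|$. The only interval of level $0$ is $[0,1]$. Cut each interval of level $k$ into at most $5J+2$ subintervals, each of which is mapped by $s^k$ into one cell. If that cell has an active index, the subinterval is given level $k+1$; by (5.5), it has the required properties. Otherwise we call it \emph{finished}.

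There are at most $(5J+2)^k$ intervals of level $k$. Since $\|s^k(t)\|\le C_1^k(\|s\|+\|h_2\|)$, each has length $\mathcal O((C_1/(c_1\Lambda))^k)$. Their total length tends to zero, so almost every $t$ lies in a finished interval.

Consider a finished interval cut from an interval of level $k$. On it, $s^{k+1}(t)=|\ee_0^\top s^k(t)|\,\ee_0$. We claim that $\ee_0^\top s^k(t)$ vanishes for at most one $t$. If $k=0$, or if the cell used in the preceding step has an active index $j\ge2$, this affine function has a nonzero derivative by (5.3) or (5.5). Otherwise $1$ is the only active index of that cell. Every point $p$ of the cell then satisfies
\[
\ee_0^\top S(p)\ge(1-\Lambda^{-1})\,\ee_0^\top p\ge\tfrac12(\Lambda-1)|h_1^\top p|.
\]
By transversality, $h_1^\top s^{k-1}(t)$ vanishes for at most one $t$. This proves the claim.

The points whose orbits miss the open ray form a Borel set, and this set meets every segment parallel to $h_2$ in a null set. By Fubini's theorem, it has measure zero.
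\end{proof}

We now consider the problem
\begin{equation}
\min\ \{\|x\|_1+g(y)\}\quad\text{s.t.}\quad x-y=0,\ x\in\R^n,\ y\in\R^n. \tag{5.6}
\end{equation}

\noindent\textbf{Theorem 5.1.} Let $\alpha\in(1,2)$ and $\beta>0$, and let $\{\omega_k\}$ be a positive sequence. If $\omega_k=o(k^2)$, put $(n,t)=(17,1)$; otherwise put $(n,t)=(129,2)$. There is a strongly convex differentiable function $g$ on $\R^n$ with the following properties.
\begin{itemize}
\item[(i)] The gradient $\nabla g$ is piecewise linear and is defined over a field generated by $\alpha$, $\beta$ and $t$ further real numbers. The origin is the only KKT point of (5.6).
\item[(ii)] For every positive definite $G_1$ and almost every starting point in some neighborhood of the origin, the P-GADMM applied to (5.6) does not terminate, and $d_k\le e^{-\omega_k}$ for all sufficiently large $k$.
\end{itemize}

\begin{proof}
Put $\omega_k'=\max_{l\le2k}\omega_l$. This sequence is $o(k^2)$ if and only if $\omega_k$ is. Apply Lemmas 5.1 and 5.2 to $\{\omega'_k\}$. The map $S$ is continuous and piecewise linear, so it has a Lipschitz constant $L_S$. Choose a rational $\varepsilon\in(0,1)$ with $\varepsilon L_S<\alpha-1$, and define
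\[
E(s)=\frac1\alpha\Big(\frac12\|s\|^2-\varepsilon\varphi(s)\Big),\qquad g(y)=\beta\Big(E^*(y)-\frac12\|y\|^2\Big).
\]
The function $E$ is strongly convex because $\varepsilon L_S<1$. Its gradient has Lipschitz constant $(1+\varepsilon L_S)/\alpha<1$. Hence $E^*$ is finite, differentiable, and strongly convex with modulus greater than $1$. So $g$ is differentiable and strongly convex, and
\begin{equation}
s=y+\nabla g(y)/\beta\iff y=\nabla E(s)=\big(s-\varepsilon S(s)\big)/\alpha. \tag{5.7}
\end{equation}
Thus the graph of $\nabla g$ is the image of the graph of $S$ under an invertible linear map over $\mathbb Q(\alpha,\beta)$, and $\nabla g(0)=0$. The unique solution of (5.6) is $x=y=0$, and its multiplier is $-\nabla g(0)=0$. This proves (i).

Put $s^k=y^k-\lambda^k/\beta$. With $A=I$, $B=-I$ and $b=0$, the multiplier update reads
\[
s^{k+1}=s^k+\alpha(x^{k+1}-y^k).
\]
By (2.1), $x^{k+1}=0$ if and only if $\|\lambda^k+\beta y^k+G_1x^k\|_\infty\le1$. For $k\ge1$, (2.1) also gives $\lambda^k=-\nabla g(y^k)$. So $y^k=\nabla E(s^k)$ by (5.7), and hence $\|y^k\|\le\|s^k\|$ and $\|\lambda^k\|\le2\beta\|s^k\|$. If $u^0$ is small enough, induction now shows that
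\begin{equation}
x^k=0,\qquad s^{k+1}=\varepsilon S(s^k),\qquad\|s^{k+1}\|\le\|s^k\|\qquad(k\ge1). \tag{5.8}
\end{equation}

The vector $s^1=(1-\alpha)y^0-\lambda^0/\beta$ is a surjective linear function of $u^0$. So, for almost every small $u^0$, Lemma 5.2 gives $k_0$ and $\mu>0$ with
\[
\|s^k\|=\mu\,\varepsilon^{k-1}\|w^{k-1-k_0}\|\qquad(k\ge k_0+2).
\]
In particular, $u^k\ne0$ for all $k$. For large $k$ we have $\omega'_{k-1-k_0}\ge\omega_k$, and therefore
\[
d_k=\|u^k\|_H=\mathcal O(\|s^k\|)=\mathcal O(\varepsilon^ke^{-\omega_k}).
\]
Since $\varepsilon<1$, this proves (ii).
\end{proof}

Combining Theorem 5.1 with Corollary 3.1 and Theorem 3.3, we obtain the following result.

\medskip\noindent\textbf{Corollary 5.1.} (i) Fix $\alpha\in(0,2)$ and $\beta>0$. Every nonterminating P-GADMM sequence, on every problem satisfying Condition (i), converges exactly linearly if and only if $\alpha\le1$.

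(ii) Let $\alpha\in(1,2)$ and $\beta>0$ be algebraic, and let $p>1$. Consider nonterminating P-GADMM sequences with $d_k\le e^{-k^p}$ for all large $k$. For data of transcendence degree zero, there are none. For data of degree one, they exist if $p<2$ and do not exist if $p>2$. For data of degree at most two, they exist for every $p$.

\medskip\noindent\textbf{Remark 5.1.} By Theorem 3.2(ii), ``almost every'' cannot be replaced by ``every'' in Theorem 5.1, even if terminating sequences are allowed. By Theorem 4.1, adding any positive definite $G_2$, however small, makes every nonterminating sequence for (5.6) exactly linear. So the two methods differ in their possible orders of convergence, although both satisfy (1.3).

\medskip\noindent\textbf{Remark 5.2.} In (5.8) the variable $x^k$ is optimal from the first step on, and the error lies in $(y^k,\lambda^k)$. If we take $\mathcal X=\{0\}$, then (5.8) holds for all $u^0$, and Theorem 5.1(ii) holds for almost every starting point in the whole space. The recursion (5.8) is also the gradient method for $E$ with the constant step size $\alpha$, so that method shows the same behavior.

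\medskip\noindent\textbf{Remark 5.3.} In Theorem 3.3(ii), ``infinitely many $k$'' cannot be replaced by ``all large $k$''. Indeed, with a single number $\theta$, (5.2) gives $-\log\mu_{8p_j}\ge2p_{j+1}$, and $p_{j+1}$ may be chosen arbitrarily large compared with $p_j$.

\section{Conclusions}

For solvable convex problems with piecewise linear subdifferentials, the linear rate of [7] is the true order of every nonterminating DP-GADMM sequence. The same holds for the P-GADMM outside finitely many positive values of $\beta(\alpha-1)$. At such a value, the P-GADMM can converge R-superlinearly, without terminating, from almost every starting point near the solution. This never happens for algebraic data. One transcendental number permits every speed $e^{-o(k^2)}$ but no higher exponent than $2$, and two permit every speed. We have not decided the borderline case, namely whether a nonterminating sequence in transcendence degree one can satisfy $d_k\le e^{-ck^2}$ for some $c>0$ and all large $k$.

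\end{document}
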